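# One Entry Beyond the Degrees of Freedom: Robust Uniqueness in the Completion of Generic Matrices of Proportional Rank

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A matrix of size $m\times n$ and rank $r$ has $d=r(m+n-r)$ degrees of freedom. We study generic matrices for which $m$, $n$, $r$ and $\min(m,n)-r$ are large and of the same order. In this regime we prove that $d+1$ randomly placed entries determine the matrix uniquely with high probability, and that this remains true after an adversary has altered a fixed fraction of the sample. More precisely, for each $\varepsilon>0$ there is $\eta>0$ such that a random sample of at least $d$ positions has the following property with probability at least $1-e^{-\eta n^2}$. Consider any pattern that omits at most $\eta n^2$ sampled positions and has at least $r+\varepsilon n$ positions in each row and column. Then the completion is unique if the pattern has more than $d$ positions, and the observed entries are algebraically independent otherwise. As consequences, we justify the usual formula for the largest recoverable rank, apart from the case of exactly $d$ entries, and we determine to within one the number of well spread gross errors that can be corrected near this limit. The results concern identifiability and do not provide an efficient algorithm.

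KEY WORDS: Matrix Completion, Degrees of Freedom, Unique Completability, Stress Matrices, Adversarial Sampling, Error Correction.

## 1. INTRODUCTION

In matrix completion the entries of a low-rank matrix $M\in\mathbb R^{m\times n}$ are known on a set $\Omega$ of $p$ positions, and one tries to recover $M$ by solving

$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal P_\Omega(X)=\mathcal P_\Omega(M),\tag{1}$$

where $\mathcal P_\Omega$ sets the other entries to zero. The difficulty of an instance is commonly measured by the ratio $fr=d/p$, with $d=r(m+n-r)$. The largest rank for which $fr\le1$ is

$$r_{\max}=\Big\lfloor \tfrac12\Big(m+n-\sqrt{(m+n)^2-4p}\,\Big)\Big\rfloor .\tag{2}$$

Lazzaro [1] takes (2) to be the largest rank for which (1) has a unique solution, and uses it as the benchmark for a nonconvex Forward-Backward algorithm. In one experiment that algorithm recovers matrices with $m=n=150$ and $r=r_{\max}=43$ from $11250$ entries, only $199$ more than $d$.

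Counting parameters shows that no larger rank can be recovered. It does not show that $r_{\max}$ can be, since entries are very special linear functionals and counting conditions do not characterize the completable patterns [2, 3]. This raises two questions. Does uniqueness really begin at $fr=1$, with no extra entries to spare? If it does, can it survive when some of the data are removed, relocated or corrupted?

### 1.1. Existing results

For generic linear measurements, $d+1$ values determine almost every matrix of rank $r$ [4]. For random entries, the analysis of nuclear norm minimization begun in [5] has recently reached the order $rn\log n$ for incoherent matrices [6, 7]. When the rank is proportional to $n$, this exceeds the total number of entries.

A second approach, based on rigidity theory and algebraic geometry [8, 2], studies which patterns determine a generic matrix. For fixed rank, the sharp threshold for random patterns has order $n\log n$ [9], so it is far from $fr=1$.

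For growing rank, the closest results concern two related problems. In Euclidean rigidity, the edge count gives the largest dimension in which a random graph is rigid up to a factor $1+o(1)$ for edge probabilities between a suitable multiple of $\log n/n$ and $o(n^{-1/2})$ [10], and up to a constant factor at higher densities [11]. In coding theory, completion patterns correspond to erasure patterns of tensor codes [3], and tensor codes built from random binary codes achieve capacity [12]. These are first-order statements about an unperturbed random pattern. They do not locate the threshold to within one entry.

### 1.2. Contribution and paper organization

We answer both questions for generic matrices of proportional rank. The main theorem holds simultaneously for all patterns in a ball of radius $\eta n^2$ around a random one, provided that each row and column keeps $r+\varepsilon n$ entries. Inside this ball the count is exact: any $d$ entries leave finitely many completions and any $d+1$ leave one.

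A union bound over such a ball requires a failure probability of the form $e^{-cn^2}$. To obtain it, we add $t$ auxiliary entries and show that the stress matrices of deficient rank form a variety of codimension proportional to $t$. We then delete $t$ entries at random and follow this variety by Bézout's theorem. A large rank deficiency produces a point of large multiplicity, which compensates for the degree of the variety.

Section 2 states the main theorem, and Section 3 collects the algebraic and probabilistic tools. Section 4 contains the proof, with three auxiliary lemmas deferred to the Appendices. Section 5 gives the applications to formula (2) and to gross errors, and Section 6 concludes.

## 2. THE UNIQUENESS PROBLEM AND THE MAIN RESULT

A *pattern* is a subset of $[m]\times[n]$, and a *line* is a row or a column. The distance between two patterns is the size of their symmetric difference. We fix $\Lambda>1$ and make the following assumptions.

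**A1-** $m\le n\le\Lambda m$ and $m/\Lambda\le r\le(1-1/\Lambda)m$.

**A2-** $M=UV^T$, where the entries of $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ are algebraically independent over $\mathbb Q$.

Assumption A2 holds almost surely for the Gaussian factors used in [1]. We put $k=m-r$ and $\delta=d/(mn)$. By A1, $r$ and $k$ are at least $n/\Lambda^2$, and $\delta$ is bounded away from $0$ and $1$.

**Definition 2.1**
A *completion* on the pattern $G$ is a complex matrix of rank at most $r$ that agrees with $M$ on $G$. The pattern is *independent* if the entries of $M$ on $G$ are algebraically independent over $\mathbb Q$. A *circuit* is a minimal dependent pattern.

**Theorem 2.1**
For all $\Lambda>1$ and $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that the following holds under A1 and A2 when $n\ge n_0$. Let $\Omega$ be a uniformly random pattern with $p\ge d$ positions. With probability at least $1-e^{-\eta n^2}$, every pattern $G$ that satisfies $|\Omega\setminus G|\le\eta n^2$ and has at least $r+\varepsilon n$ positions in each line has these properties:

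1. If $|G|\ge d+1$, then $M$ is the only completion on $G$.
2. If $|G|\le d$, then $G$ is independent. In particular, there are finitely many completions if $|G|=d$.

The pattern $G$ may be chosen with knowledge of $\Omega$ and $M$, and need not be contained in $\Omega$. Some condition on the lines is unavoidable, since a line with fewer than $r$ entries is never determined. In case 1, $M$ is the unique solution of (1) on $G$.

Throughout the paper $n$ is large, and constants depend only on $\Lambda$ and on the parameters named in each statement.

## 3. STRESSES, SPARSE MATRICES AND RARE PATTERNS

### 3.1. Stress matrices

Let $\mathcal U$ and $\mathcal V$ be the complex column spaces of $U$ and $V$. We use the bilinear pairing $\langle X,Y\rangle=\sum X_{ij}Y_{ij}$, and write $\mathbb C^I$ for the vectors supported on $I$. The tangent space at $M$ to the matrices of rank $r$ is

$$\mathcal T=\{AV^T+UB^T\},\qquad\dim\mathcal T=d .$$

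A *stress* of $G$ is a complex matrix $\omega$ supported on $G$ with $U^T\omega=0$ and $\omega V=0$. The space $S(G)$ of stresses is the annihilator of $\mathcal P_G(\mathcal T)$ in $\mathbb C^G$. Hence

$$\dim S(G)=|G|-d+\phi(G),\tag{3}$$

where $\phi(G)$ is the dimension of the space of matrices in $\mathcal T$ that vanish on $G$.

By the Jacobian criterion, $G$ is independent if and only if $S(G)=0$. A circuit therefore has a single stress up to scale. Every stress has rank at most $k$. Any $r$ rows of $U$, or of $V$, are linearly independent, so a nonzero line of a stress has more than $r$ nonzero entries. Thus a nonzero stress has more than $r^2$ nonzero entries.

We shall often use the following fact, which follows by differentiating a Schur complement. If $A(s)$ is a differentiable curve of matrices whose rank is locally maximal at $s=0$, then

$$A'(0)\ker A(0)\subseteq\operatorname{im}A(0).\tag{4}$$

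**Definition 3.1**
A stress $\omega$ is *certifying* if $\ker\omega^T\subseteq\mathcal U+\mathbb C^I$ for some $I$ with $|I|\le\varepsilon n$, or $\ker\omega\subseteq\mathcal V+\mathbb C^J$ for some $J$ with $|J|\le\varepsilon n$.

The next two lemmas adapt the stress criterion of [8, 2, 13] and the theory of contact loci [14].

**Lemma 3.1**
Let $G$ have at least $r+\varepsilon n$ positions in each line, and let it contain a circuit $C$ whose stress $\omega$ is certifying. Then $M$ is the only completion on $G$, and $|G|\ge d+1$.

*Proof:* The entries on $C$ of the matrices of rank at most $r$ satisfy an irreducible equation $F=0$ with rational coefficients, and $\nabla F(\mathcal P_CM)\ne0$ by A2. Differentiating the identity $F(\mathcal P_C(U'V'^T))=0$ shows that $\nabla F(\mathcal P_C(U'V'^T))$ is annihilated by $U'^T$ on the left and by $V'$ on the right. So $\nabla F(\mathcal P_CM)$ is a nonzero multiple of $\omega$, and every completion $M'$ satisfies $\omega^TM'=0$ and $\omega M'^T=0$.

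Suppose that $\ker\omega^T\subseteq\mathcal U+\mathbb C^I$; the other case is symmetric. Outside $I$, every column of $M'$ agrees with a vector of $\mathcal U$. Each column has at least $r$ observed entries outside $I$, so $M'=M$ on all rows outside $I$. Hence $M'$ has the row space of $M$, and each remaining row is determined by $r$ of its observed entries.

Uniqueness implies $\phi(G)=0$ by the constant rank theorem. Since $S(G)\neq0$, (3) gives $|G|\ge d+1$. □

**Lemma 3.2**
Let $\omega$ be the stress of a circuit $C$, and let $x\in\ker\omega^T$ and $y\in\ker\omega$. There is a matrix $X\in xy^T+\mathcal T$ that vanishes on $C$ and satisfies $\omega^TX=0$.

*Proof:* Since $xy^T$ is orthogonal to $S(C)$, some matrix $X=xy^T-AV^T-UB^T$ vanishes on $C$. Near $(U,V)$ the stress of $C$ can be chosen as a rational function of the factors, with constant rank. Let $\dot\omega$ be its derivative when $V$ moves in a direction $\dot V$. Then $\dot\omega$ is supported on $C$, and

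$$U^T\dot\omega=0,\qquad\dot\omega V=-\omega\dot V,\qquad x^T\dot\omega y=0,$$

the last by (4). Therefore $0=\langle\dot\omega,X\rangle=\langle\omega\dot V,A\rangle$ for every $\dot V$. This gives $\omega^TA=0$, and hence $\omega^TX=0$. □

### 3.2. Sparse matrices

A matrix of rank $s$ is a rational function of $s$ of its rows and $s$ of its columns. Consequently, the set $\mathcal X_s$ of matrices of a given size and rank $s$ with at most $\sigma n$ nonzero entries per line satisfies

$$\dim\mathcal X_s\le2s\sigma n.\tag{5}$$

**Lemma 3.3**
There are $\sigma_0,C_0>0$ with the following property. Let $\sigma\le\sigma_0$, and let $X\in Z+\mathcal T$ have at most $\sigma^2n^2$ nonzero entries. Then there are $I,J$ with $|I|,|J|\le\sigma n$ such that the submatrix $X'$ of $X$ on $I^c\times J^c$ has at most $\sigma n$ nonzero entries per line and

$$\operatorname{rank}X'\le C_0\operatorname{rank}Z .$$

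*Proof:* Let $I$ and $J$ index the rows and columns with more than $\sigma n$ nonzero entries. For small $\sigma_0$, both $k'=|I^c|-r$ and $l'=|J^c|-r$ are at least $k/2$.

Fix a matrix $X'$ of rank $s\ge1$ on $I^c\times J^c$, and put $s_0=\min(s,k/2)\ge sk/(2n)$. Consider the pairs of matrices $(Y,Y')$, with $k'$ and $l'$ columns, such that

$$\operatorname{rank}(Y^TX'Y')\le s_0/4.\tag{6}$$

Recall that the $u\times v$ matrices of rank at most $h$ have codimension $(u-h)(v-h)$. So the condition $\operatorname{rank}(X'Y')\le s_0/2$ has codimension at least $s_0k/8$ in $Y'$. If it fails, then (6) has codimension at least $s_0k/16$ in $Y$. Thus (6) has codimension at least $sk^2/(32n)$, which exceeds (5) when $\sigma_0$ is small.

It follows that the pairs satisfying (6) for some $X'\in\mathcal X_s$ lie in a proper subvariety defined over $\mathbb Q$. For $Y,Y'$ of full rank, condition (6) depends only on their column spaces. By A2, it therefore fails when $Y$ and $Y'$ span the annihilators of $U_{I^c}$ and $V_{J^c}$. For this choice the matrix in (6) has rank at most $\operatorname{rank}Z$. Hence $\operatorname{rank}Z>s_0/4\ge sk/(8n)$. □

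We need two published bounds.

- A list of $h$ polynomials of degree at most two in $w$ variables has at most $\binom{2h+w}{w}$ zero patterns, over any field [15].
- Suppose that a family of sets has at most $\Pi$ traces on any $2t$ points, and let $t\ge8/\rho$. Then $t$ independent random points miss some member of measure greater than $\rho$ with probability at most $2\Pi\,2^{-\rho t/2}$ [16].

**Lemma 3.4**
For every $\sigma>0$ there is $\nu>0$ with the following property. Let $\mathcal L$ be a linear space of matrices, $G_0$ a pattern and $t\ge1/\nu$. Suppose that the elements of $\mathcal L$ vanishing on $G_0$ form a space of dimension at most $\nu t$. Let $G_1$ be obtained from $G_0$ by adding $t$ uniformly random new positions. With probability at least $1-e^{-\nu t}$, every $X\in Z+\mathcal L$ that vanishes on $G_1$, with $\operatorname{rank}Z\le\nu t/n$, has at most $\sigma^2n^2$ nonzero entries.

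*Proof:* Choose a linear map $\Theta$ into $\mathcal L$ such that $Z-\Theta(Z)$ vanishes on $G_0$ whenever $\mathcal P_{G_0}Z\in\mathcal P_{G_0}(\mathcal L)$. Every $X$ in the statement has the form $Z-\Theta(Z)+L$, where $L\in\mathcal L$ vanishes on $G_0$. After factoring $Z$, its entries are fixed polynomials of degree at most two in $w\le3\nu t$ variables.

We can couple $G_1$ with $t$ independent uniform positions so that it contains all of them. By the two bounds above, the failure probability is at most $2\binom{4t+w}{w}2^{-\sigma^2t/2}$. This is at most $e^{-\nu t}$ when $\nu$ is small. □

### 3.3. Rare families of patterns

An event has *overwhelming probability* if it fails with probability at most $e^{-cn^2}$ for some constant $c>0$. A family of patterns is *rare* if it is avoided with overwhelming probability when each position is included independently with probability $\delta$. We write $\Omega_p$ for the first $p$ positions in a uniformly random ordering of $[m]\times[n]$.

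**Lemma 3.5**
For every rare family there is $\eta>0$ such that, whenever $|p-d|\le\eta n^2$, the pattern $\Omega_p$ is at distance greater than $\eta n^2$ from the family with probability at least $1-e^{-\eta n^2}$.

*Proof:* We have $\binom{mn}{d}\delta^d(1-\delta)^{mn-d}\ge1/(mn+1)$. Hence every pattern whose size is within $2\eta n^2$ of $d$ has probability at least $e^{-O(\eta n^2)}/\binom{mn}{p}$ under independent sampling. The family therefore has at most $e^{-cn^2+O(\eta n^2)}\binom{mn}{p}$ members of such sizes. A ball of radius $\eta n^2$ contains $e^{O(\eta\log(1/\eta))n^2}$ patterns, and the claim follows for small $\eta$. □

## 4. UNIQUENESS ANALYSIS

The proof of Theorem 2.1 has four steps. We show that, with overwhelming probability:

**I-** every dependent subset of a random pattern of size close to $d$ has nearly $d$ positions (Proposition 4.1);

**II-** after $t$ more positions are added, the stresses with a large rank deficiency have codimension proportional to $t$ (Proposition 4.2);

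**III-** a random pattern with $d+1$ positions has no nonzero stress with a large rank deficiency (Proposition 4.3);

**IV-** a matrix that vanishes on the pattern and has small rank modulo $\mathcal U$ is sparse (Proposition 4.4).

Step III and Lemma 3.2 produce a matrix to which Step IV applies. Its sparsity then forces the stress to be certifying.

### 4.1. Dependent patterns are large

Let $E\subseteq\mathbb R^m$ be the orthogonal complement of the columns of $U$, so that $\dim E=k$. For a subspace $W\subseteq E$ and a set $N\subseteq[m]$, put

$$w(W,N)=\dim(W\cap\mathbb R^N).$$

We use three lemmas, proved in Appendices A, B and C. The first is an approximate rank formula of the type found by Crawley-Boevey for representations of quivers [17].

**Lemma 4.1**
Let $E_1,\dots,E_n$ be subspaces of $E$, and let $r/2\le q\le r$. There are $v_1,\dots,v_n\in\mathbb R^q$ such that the kernel of the map

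$$\textstyle\bigoplus_jE_j\to E\otimes\mathbb R^q,\qquad(\omega_j)\mapsto\sum_j\omega_j\otimes v_j,$$

has dimension at most

$$\max_{W\subseteq E}\Big\{\sum_j\dim(E_j\cap W)-q\dim W\Big\}+O(n^{15/8}).$$

**Lemma 4.2**
Let $N\subseteq[m]$ contain each element independently with probability $\delta$. For every subspace $W\subseteq E$,

$$n\,\mathbb E\,w(W,N)\le r\dim W+O(n^{3/2}).$$

For every $\theta>0$ there is $\gamma_0>0$ such that the right side can be lowered by $\gamma_0n^2$ whenever $\theta k\le\dim W\le(1-\theta)k$.

**Lemma 4.3**
For every $\xi>0$ and $q\le n$ there is a family $\mathcal W$ of $2^{O_\xi(n)}$ subspaces of $E$ with the following property. For all sets $Z_1,\dots,Z_n\subseteq[m]$, the maximum of

$$\Psi(W)=\sum_jw(W,Z_j)-q\dim W\tag{7}$$

over $\mathcal W$ is within $\xi n^2$ of its maximum over all subspaces of $E$.

**Proposition 4.1**
For every $\zeta>0$, the patterns that contain a dependent subset of size at most $(1-\zeta)d$ form a rare family.

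*Proof:* Let $\Omega$ be an independent sample of density $\delta$, with column sets $N_1,\dots,N_n$.

We first exclude stresses of very low rank. By [15], matrices of rank at most $2\theta k$ have $e^{O(\theta\log(1/\theta))n^2}$ possible supports. A given set of more than $r^2$ positions lies in $\Omega$ with probability at most $\delta^{r^2}$. We can therefore fix $\theta\le\zeta/4$ such that, with overwhelming probability,

$$\Omega\text{ has no nonzero stress of rank at most }2\theta k.\tag{8}$$

Take $\gamma_0$ from Lemma 4.2. Choose a constant $\kappa\in(0,\min(\zeta/4,1/2)]$ such that $\beta=\lfloor\kappa r\rfloor$ satisfies $\beta k\le\gamma_0n^2$. Put $q=r-\beta$, choose a constant $\xi>0$ with $3\xi n^2\le\beta\theta k$, and take $\mathcal W$ from Lemma 4.3.

Changing one position changes $\sum_jw(W,N_j)$ by at most one. The bounded differences inequality and a union bound over $\mathcal W$ show that, with overwhelming probability, all $W\in\mathcal W$ satisfy

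$$\sum_jw(W,N_j)\le r\dim W+\xi n^2-\gamma_0n^2\,\mathbf 1\{\theta k\le\dim W\le(1-\theta)k\}.\tag{9}$$

In the same way, $\sum_j(|N_j|-\delta m)_+\le\xi n^2$ with overwhelming probability.

Assume these events. Let $G\subseteq\Omega$ have at most $(1-\zeta)d$ positions, with column sets $Z_j$, and define $\Psi$ by (7). For $W\in\mathcal W$ with $\dim W\le(1-\theta)k$, (9) gives

$$\Psi(W)\le\beta\theta k+\xi n^2 .$$

For larger $W$ we use $w(W,Z_j)\le(|Z_j|-r)_+$. Since $\delta m-r=rk/n$, convexity gives $(z-r)_+\le zrk/d+(z-\delta m)_+$ for all $z\ge0$. Hence in this case

$$\Psi(W)\le(1-\zeta)rk+\xi n^2-(1-\kappa)(1-\theta)rk\le\xi n^2 .$$

Let $S_i$ be the space of real matrices $\omega$ supported on $G$ that satisfy $U^T\omega=0$ and annihilate the first $i$ columns of $V$. Then $S_q$ is the kernel in Lemma 4.1 for $E_j=E\cap\mathbb R^{Z_j}$, with the $v_j$ taken from the rows of $V$. By A2 this choice minimizes the dimension of the kernel. Lemmas 4.1 and 4.3 now give

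$$\dim S_q\le2\beta\theta k.\tag{10}$$

Consider the maps $S_{i-1}\to\mathbb R^m$, $\omega\mapsto\omega y$, which depend linearly on $y\in\mathbb R^n$. By A2 their rank is maximal when $y$ is the $i$-th column of $V$, and the kernel is then $S_i$. By (4), all columns of every $\omega\in S_i$ lie in the image of that map. Thus

$$\operatorname{rank}\omega\le\dim S_{i-1}-\dim S_i\qquad(\omega\in S_i).$$

Summing over $q<i\le r$ and using (10), we find that every $\omega\in S_r$ has rank at most $2\theta k$. By (8), $S_r=0$, so $G$ is independent. □

Proposition 4.1 and Lemma 3.5 also show that, for every fixed $\zeta>0$, with overwhelming probability,

$$\phi(\Omega_{d+1})\le\zeta d+1.\tag{11}$$

### 4.2. The codimension of the deficient stresses

**Proposition 4.2**
For every $\alpha>0$ there is $\gamma>0$ such that the following holds for each sufficiently small constant $\tau>0$. Put $a=\lceil\alpha n\rceil$ and $t=\lfloor\tau n^2\rfloor$, and assume $a\le k$. With overwhelming probability, the stresses of rank at most $k-a$ have codimension at least $\gamma t$ in $S=S(\Omega_{d+1+t})$.

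*Proof:* Put $b=\lfloor a/2\rfloor$. Choose a constant $\sigma\le\sigma_0$ with $\sigma n\le b$ and $4C_0\sigma n\le b$. Take $\nu$ from Lemma 3.4 and put $j=\lfloor\nu t/n\rfloor$, so that $j\le b$ when $\tau$ is small. By (11), Lemma 3.4 applies with $\mathcal L=\mathcal T$ and $G_0=\Omega_{d+1}$ with overwhelming probability. Assume its conclusion.

Let $Y$ be an irreducible component of the set in question, and let $\omega$ be a smooth point of $Y$ of maximal rank. Both $\ker\omega^T$ and $\ker\omega$ have dimension at least $r+a$. We can therefore choose subspaces $A\subseteq\ker\omega^T$ and $B\subseteq\ker\omega$ of dimension $b$ such that

$$A\cap(\mathcal U+\mathbb C^I)=0,\qquad B\cap(\mathcal V+\mathbb C^J)=0\qquad\text{for all }|I|,|J|\le b.\tag{12}$$

Let $h$ be the rank of the pairing between $S$ and $A\otimes B$. By (4), the tangent space of $Y$ at $\omega$ is orthogonal to $A\otimes B$. Hence $\operatorname{codim}Y\ge h$.

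Let $\mathcal N$ be the set of matrices in $A\otimes B$ that have rank at most $j$ and are orthogonal to $S$. It is a cone, cut out of a determinantal variety by $h$ linear equations. So

$$\dim\mathcal N\ge j(2b-j)-h\ge jb-h.\tag{13}$$

For each $Z\in\mathcal N$, some $X\in Z+\mathcal T$ vanishes on $\Omega_{d+1+t}$. By Lemma 3.4, $X$ has at most $\sigma^2n^2$ nonzero entries. Lemma 3.3 then gives sets $I,J$ and a submatrix $X'\in\mathcal X_s$ with $s\le C_0j$.

By (12), the natural linear map

$$A\otimes B\to\big(\mathbb C^m/(\mathcal U+\mathbb C^I)\big)\otimes\big(\mathbb C^n/(\mathcal V+\mathbb C^J)\big)$$

is injective, and it sends $Z$ to the class of $X'$. There are finitely many pairs $I,J$, so (5) gives $\dim\mathcal N\le2C_0j\sigma n\le jb/2$. With (13) we obtain $h\ge jb/2\ge\nu\alpha t/5$. □

### 4.3. Random deletion and Bézout's theorem

We recall some facts from [18, §8.4 and §12.4]. Let $Y$ be an irreducible projective variety of positive dimension, and let $F$ be a form that does not vanish identically on it. The intersection cycle $Y\cdot F$ is effective, has dimension $\dim Y-1$, and satisfies

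$$\deg(Y\cdot F)=\deg Y\,\deg F,\qquad\operatorname{mult}_\omega(Y\cdot F)\ge\operatorname{mult}_\omega(Y)\operatorname{ord}_\omega(F).\tag{14}$$

Moreover, the multiplicity of an effective cycle at a point is at most its degree.

**Proposition 4.3**
For every $\alpha>0$, the patterns with $d+1$ positions that have a nonzero stress of rank at most $k-3\alpha n$ form a rare family.

*Proof:* Put $a=\lceil\alpha n\rceil$. We may assume $2a\le k$, and it suffices to exclude nonzero stresses of $\Omega_{d+1}$ of rank at most $k-2a$. Take $\gamma$ from Proposition 4.2 and choose $\zeta>0$ with

$$3(\sqrt\zeta/\alpha)^\gamma\le1/e,\qquad\zeta<1 .$$

Let $t=\lfloor\tau n^2\rfloor$, where $\tau$ is small enough that $t+1\le\zeta d$, and put $\ell=\lceil\gamma t\rceil$. After reducing $\tau$ if necessary, the space $S=S(\Omega_{d+1+t})$ has the following properties with overwhelming probability:

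- its elements of rank at most $k-a$ have codimension at least $\ell$, by Proposition 4.2;
- its nonzero elements have more than $(1-\zeta)d$ nonzero entries, by Proposition 4.1 and Lemma 3.5;
- $\dim S\le t+\ell/2$, by (3) and by (11) with a sufficiently small parameter.

Condition on a set $\Omega_{d+1+t}$ with these properties. Then $\Omega_{d+1}$ is obtained from it by deleting $t$ positions, one at a time and uniformly at random. If $\ell\ge\dim S$ there is nothing to prove.

Otherwise, consider the minors of order $k-a+1$ as forms on $\mathbb P(S)$. Their common zero set has codimension at least $\ell$, so $\ell$ general linear combinations of them intersect properly. At a matrix of rank at most $k-2a$, each of these minors vanishes to order at least $a$. By (14) we obtain an effective cycle of dimension at most $t-\ell/2$ and degree at most $k^\ell$, with multiplicity at least $a^\ell$ at every such matrix.

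We now update this cycle, as in the Stückrad–Vogel intersection procedure [19]. When the position $e$ is deleted, we keep every component $Y$ on which $\omega_e$ vanishes identically. Every other component is replaced by $Y\cdot\omega_e$, or is discarded if it is a point. The components thus always consist of stresses of the current pattern. For a cycle $\sum n_YY$ define

$$\Phi=\sum_Yn_Y\deg(Y)\,\zeta^{-\dim Y}.$$

A nonzero stress vanishes at no more than $d+1+t-(1-\zeta)d\le2\zeta d$ positions of the current pattern. So each component is kept with conditional probability at most $2\zeta$. If it is not kept, its contribution to $\Phi$ is multiplied by at most $\zeta$. After $t$ deletions,

$$\mathbb E\,\Phi\le(3\zeta)^t\,k^\ell\,\zeta^{-(t-\ell/2)}=3^t(k\sqrt\zeta)^\ell .$$

Suppose that $\Omega_{d+1}$ has a nonzero stress $\omega$ of rank at most $k-2a$. It vanishes at all deleted positions, so by (14) the multiplicity of the cycle at $\omega$ never decreases. The final value of $\Phi$ is then at least $a^\ell$. By Markov's inequality, this has probability at most

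$$3^t(k\sqrt\zeta/a)^\ell\le3^t(\sqrt\zeta/\alpha)^{\gamma t}\le e^{-t}.\qquad\square$$

### 4.4. Proof of the main theorem

**Proposition 4.4**
For every $\sigma>0$ there is $\alpha>0$ such that the following family is rare: the patterns on which some matrix $Z+UB^T$ vanishes, where $\operatorname{rank}Z\le3\alpha n$ and $Z+UB^T$ has more than $\sigma^2n^2$ nonzero entries.

*Proof:* Put $t=\lfloor rk/4\rfloor$ and take $\nu$ from Lemma 3.4. The column sets $N_j$ of $\Omega_{d-2t}$ have mean size at least $r+rk/(2n)$. The matrices $UB^T$ that vanish on this pattern form a space of dimension $\sum_j(r-|N_j|)_+$.

This sum is at most $\nu t$ with overwhelming probability. Indeed, this follows from the bounded differences inequality for an independent sample of the same density, and conditioning on the size costs a factor of at most $mn+1$.

If $3\alpha n\le\nu t/n$, Lemma 3.4 shows that $\Omega_{d-t}$ avoids the family with overwhelming probability. The family is closed under deletion of positions, and an independent sample of density $\delta$ has at least $d-t$ positions with overwhelming probability. □

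*Proof of Theorem 2.1:* We choose the constants in the following order.

- Fix $\sigma\le\sigma_0$ with $(C_0+1)\sigma\le\varepsilon$, and take $\alpha$ from Proposition 4.4.
- Let $\eta_1$ be given by Lemma 3.5 for the family of Proposition 4.4, and put $\zeta=\eta_1/2$.
- Let $\eta_2$ be given by Lemma 3.5 for the union of the families of Propositions 4.1 and 4.3, with these $\zeta$ and $\alpha$.
- Put $\eta=\min(\eta_1,\eta_2)/10$.

We may take $\Omega=\Omega_p\supseteq\Omega_d$. With probability at least $1-e^{-\eta n^2}$, the pattern $\Omega_d$ is at distance greater than $\eta_1n^2$ from the first family and greater than $\eta_2n^2$ from the other two. Assume this.

Let $G$ satisfy the hypotheses and be dependent, which is automatic if $|G|>d$. We prove that $M$ is the only completion on $G$ and that $|G|\ge d+1$. Both assertions of the theorem follow.

Choose a pattern $G'\supseteq G\cap\Omega_d$ with $d+1$ positions, such that $G'\subseteq G$ if $|G|>d$ and $G'\supseteq G$ otherwise. Its distance from $\Omega_d$ is at most $2\eta n^2+1$, and $G\cap G'$ contains a circuit $C$. Let $\omega$ be the stress of $C$. Since $G'$ avoids the families of Propositions 4.1 and 4.3,

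$$|C|>(1-\zeta)d,\qquad\dim\ker\omega^T<r+3\alpha n.\tag{15}$$

The first inequality places $C$ within distance $\eta_1n^2$ of $\Omega_d$. So $C$ avoids the family of Proposition 4.4.

Suppose that $\omega$ is not certifying. A vector space is not a finite union of proper subspaces, so there are $x\in\ker\omega^T$ and $y\in\ker\omega$ such that

$$x\notin\mathcal U+\mathbb C^I,\qquad y\notin\mathcal V+\mathbb C^J\qquad\text{for all }|I|,|J|\le\varepsilon n.\tag{16}$$

Lemma 3.2 gives a matrix $X\in xy^T+\mathcal T$ that vanishes on $C$ and has its columns in $\ker\omega^T$. By (15), $X=Z+UB^T$ with $\operatorname{rank}Z\le3\alpha n$. Hence $X$ has at most $\sigma^2n^2$ nonzero entries.

Now apply Lemma 3.3 with $xy^T$ in the role of $Z$. After at most $\sigma n$ rows and $\sigma n$ columns are removed, the column space of $X$ is spanned by at most $C_0$ columns, each with at most $\sigma n$ nonzero entries. Removing these further rows, we obtain sets $I,J$ of size at most $\varepsilon n$ such that $X$ vanishes on $I^c\times J^c$. The class of $x\otimes y$ in

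$$\big(\mathbb C^m/(\mathcal U+\mathbb C^I)\big)\otimes\big(\mathbb C^n/(\mathcal V+\mathbb C^J)\big)$$

is then zero, which contradicts (16). So $\omega$ is certifying, and Lemma 3.1 completes the proof. □

## 5. APPLICATIONS

Under A1, every line of a random pattern with $p\ge d$ positions has mean size at least $r+rk/n$. Put $\varepsilon=1/(4\Lambda^4)$. By Hoeffding's inequality, with probability at least $1-e^{-cn}$,

$$\text{every line of }\Omega\text{ has at least }r+3\varepsilon n\text{ positions.}\tag{17}$$

### 5.1. The largest recoverable rank

**Corollary 5.1**
Let $m\le n\le\Lambda m$ and $1/\Lambda\le p/(mn)\le1-1/\Lambda$, and let $\Omega$ be a uniformly random pattern with $p$ positions. For large $n$, the following holds with probability at least $1-e^{-cn}$. A generic matrix of rank $r_{\max}$ has finitely many completions, and it has exactly one if $p\ne r_{\max}(m+n-r_{\max})$. A generic matrix of any larger rank has infinitely many.

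*Proof:* For $r=r_{\max}$ we have $r\ge p/(m+n)-1$ and $(m-r)(n-r)\ge mn/\Lambda$. So A1 holds with $3\Lambda$ in place of $\Lambda$. Apply Theorem 2.1 to $G=\Omega$, using (17). For larger ranks we have $d>p$, so $\phi(\Omega)>0$ and there is a curve of completions. □

### 5.2. Correction of gross errors

Call a pattern *$s$-spread* if it has at most $s$ positions, with at most $\varepsilon n$ in any line.

**Corollary 5.2**
Under A1 and A2 there are $\eta,c>0$ such that, for large $n$ and $d<p\le d+\eta n^2$, a uniformly random pattern $\Omega$ with $p$ positions has the following properties with probability at least $1-e^{-cn}$.

1. Let $2s<p-d$, and let the data on $\Omega$ differ from $M$ on an $s$-spread set, with arbitrary values. Then $M$ is the only matrix of rank at most $r$ that differs from the data on an $s$-spread set.
2. If $2s>p-d$, there are data for which the conclusion of 1 fails.

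*Proof:* In case 1, any such matrix agrees with $M$ on a pattern $G\subseteq\Omega$ with at least $p-2s\ge d+1$ positions. By (17), $G$ has at least $r+\varepsilon n$ positions in each line, and Theorem 2.1 applies.

In case 2, choose greedily a set $H\subseteq\Omega$ of $p-d+1$ positions with at most $\varepsilon n$ in each line. This is possible by (17), because for small $\eta$ fewer than $r$ lines ever reach the limit. The pattern $\Omega\setminus H$ has $d-1$ positions, so it admits a real completion $M'\ne M$. Split $H$ into two parts of size at most $s$, and let the data equal $M'$ on the first part and $M$ elsewhere. Both $M$ and $M'$ then differ from the data on an $s$-spread set. □

In this range each gross error costs two additional entries, as it does for a code that meets the Singleton bound.

## 6. CONCLUSIONS

For generic matrices of proportional rank, the condition $fr<1$ is sufficient for unique completion from a random sample, with no additional margin. It remains sufficient after an adversary changes a fixed fraction of the positions, as long as every line keeps $r+\varepsilon n$ entries. This supports the use of $r_{\max}$ as a benchmark in [1] for large matrices with a fixed sampling ratio.

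The argument does not cover ranks $r=o(n)$, and it does not decide uniqueness with exactly $d$ entries. The constants $\eta$ and $n_0$ are not optimized, so the theorem makes no claim about the matrix sizes used in [1]. It also remains open whether an efficient algorithm can find the completion from $d+1$ entries.

## A. PROOF OF LEMMA 4.1

*Proof:* Let $\mu$ be the maximum in the statement, and put $b=qk-\sum_j\dim E_j+\mu$. Then $0\le b\le qk$, and it suffices to make the codimension of the image at most $b+O(n^{15/8})$.

Append $b+k$ one-dimensional subspaces in general position to the family, each with its own vector $v_j$. This lowers the codimension by at most $b+k$. At most $k-1$ of them lie in any proper subspace. The enlarged family therefore satisfies

$$\sum_j\big(\dim E_j-\dim(E_j\cap W)\big)\ge qh+1\tag{18}$$

for every $W$ of codimension $h\ge1$. With $D_j=\dim E_j$, we still have $\sum_jD_j=O(n^2)$. We show that for this family the codimension can be made $O(n^{15/8})$.

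We first change coordinates, as in the theory of Brascamp–Lieb inequalities [20]. Identify $E$ with $\mathbb R^k$, let $B_j$ be a basis matrix of $E_j$, and consider

$$F(X)=\sum_j\log\det(B_j^TXB_j)-q\log\det X\qquad(X\succeq I).$$

We claim that $F$ is coercive. Take a sequence $X=O\operatorname{diag}(x_1,\dots,x_k)O^T$ with $x_1\ge\dots\ge x_k\ge1$ and $\det X\to\infty$. Passing to a subsequence, assume $O\to O_*$. Let $I_j$ be the row basis of $O_*^TB_j$ chosen greedily from the top. Applying (18) to the span of the last $k-h$ columns of $O_*$ gives

$$\sum_j|I_j\cap[h]|\ge(q+1/k)h\qquad(1\le h\le k).$$

By the Cauchy–Binet formula, $\log\det(B_j^TXB_j)\ge\sum_{i\in I_j}\log x_i-O(1)$ along the sequence. Summation by parts yields $F(X)\ge k^{-1}\log\det X-O(1)$, which proves the claim.

Let $X$ minimize $F$, and replace each $E_j$ by $X^{1/2}E_j$. Let $Q_j$ be an orthonormal basis matrix of the new $E_j$, and put $P_j=Q_jQ_j^T$. Differentiating $F$ along $X^{1/2}(I+sY)X^{1/2}$, for $Y\succeq0$ and $s\ge0$, gives

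$$\sum_jP_j\succeq qI.\tag{19}$$

The rest is a resolvent computation in the manner of [21]. Take independent vectors $v_j\sim N(0,I/q)$, and put

$$Y_j=Q_j\otimes v_j,\qquad z=q^{-1/4},\qquad R=\Big(zI+\sum_jY_jY_j^T\Big)^{-1}.$$

Define $R_j$ in the same way without the $j$-th term. Let $\Gamma$ and $\Gamma_j$ be the $k\times k$ matrices formed by the normalized traces of the $q\times q$ blocks of $R$ and $R_j$. Then $0\preceq\Gamma\preceq I/z$, and the codimension of the image is at most $z\operatorname{tr}R=zq\operatorname{tr}\Gamma$. Put also

$$M_j=(I\otimes v_j)^TR_j(I\otimes v_j),\qquad K_j=(I+Q_j^TM_jQ_j)^{-1},\qquad\Delta_j=Q_j^T(M_j-\Gamma).$$

Multiply the identity $I=zR+\sum_jY_jY_j^TR$ by $\Gamma\otimes I$ and take traces. Since $Y_j^TR=K_jY_j^TR_j$, we get

$$q\operatorname{tr}\Gamma=zq\operatorname{tr}\Gamma^2+\sum_j\operatorname{tr}(K_jQ_j^TM_j\Gamma Q_j).\tag{20}$$

Insert $I=P_j+(I-P_j)$ between $M_j$ and $\Gamma$. The term with $P_j$ equals

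$$\operatorname{tr}(P_j\Gamma)-\operatorname{tr}(I-K_j)+\operatorname{tr}(K_j\Delta_jQ_j).$$

The term with $I-P_j$ equals

$$\operatorname{tr}\big(K_jQ_j^T\Gamma(I-P_j)\Gamma Q_j\big)+\operatorname{tr}\big(K_j\Delta_j(I-P_j)\Gamma Q_j\big),$$

and its first summand is nonnegative. As $0\preceq K_j\preceq I$, the $j$-th trace in (20) is at least $\operatorname{tr}(P_j\Gamma)-D_j-2\sqrt{D_j}\,\|\Delta_j\|_F/z$. By (19),

$$zq\operatorname{tr}\Gamma^2\le\sum_j\big(D_j+2\sqrt{D_j}\,\|\Delta_j\|_F/z\big).\tag{21}$$

The variance formula for Gaussian quadratic forms gives

$$\mathbb E\|Q_j^T(M_j-\Gamma_j)\|_F^2\le2q^{-2}\,\mathbb E\|(Q_j^T\otimes I)R_j\|_F^2\le2D_j/(qz^2).$$

The matrix $R_j-R$ has rank at most $D_j$ and norm at most $1/z$, so $\|\Gamma_j-\Gamma\|_F\le\sqrt{D_j/q}\,/z$. Hence $\mathbb E\|\Delta_j\|_F\le3\sqrt{D_j/q}\,/z$, and (21) gives $zq\,\mathbb E\operatorname{tr}\Gamma^2\le7\sum_jD_j$. By the Cauchy–Schwarz inequality, the expected codimension is at most

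$$\Big(7zqk\sum_jD_j\Big)^{1/2}=O(n^{15/8}).\qquad\square$$

## B. PROOF OF LEMMA 4.2

*Proof:* Take a basis matrix of the orthogonal complement of $W$ in $\mathbb R^m$, and let $f(N)$ be the rank of its rows indexed by $N$. Then $w(W,N)=|N|-f(N)$. This complement contains the columns of $U$, so $f(N)\ge\min(|N|,r)$. Put $a=k-\dim W$ and $\vartheta=a/k$, so that $f([m])=r+a$.

Let $g(s)$ be the mean of $f$ over the subsets of size $s$. The increment $g(s+1)-g(s)$ is the probability that a new random row lies outside the span of $s$ random rows, and it is nonincreasing in $s$. Therefore

$$\chi(s)=g(s)-r-\vartheta(s-r)$$

is concave on $r\le s\le m$. It vanishes at both ends, so it is nonnegative.

Put $s_0=\lfloor\delta m\rfloor=\lfloor r+rk/n\rfloor$. Since $w(W,\cdot)$ changes by at most one when an element is added,

$$\mathbb E\,w(W,N)\le s_0-g(s_0)+O(\sqrt n)\le\frac{r\dim W}{n}-\chi(s_0)+O(\sqrt n).$$

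This proves the first assertion. Both $s_0-r$ and $m-s_0$ are of order $n$, so concavity gives $\chi(s_0)\ge c\max\chi$. It remains to show that $\max\chi$ is of order $n$ when $\theta\le\vartheta\le1-\theta$.

Put $\kappa=\theta^2rk/(2m^2)$ and $u=\lfloor\kappa r\rfloor$. If $\chi(r+u)>\kappa u$, we are done. Otherwise concavity gives $g(r+u+1)-g(r+u)\le\vartheta+\kappa$. So the rows in the span of some $r+u$ rows form a set $F$ with

$$f(F)\le r+u,\qquad|F|\ge m-a-\kappa k .$$

Let $N'$ be a random subset of size $s=\lfloor r(1+a/m)\rfloor$. By submodularity,

$$f(N')\ge f(N'\cap F)+\big(f(N'\cup F)-f(F)\big).$$

Since $s(m-a)/m\le r$, the first term has mean at least $s(m-a-\kappa k)/m-\sqrt m$. There are at least $a-u$ rows that are independent modulo the span of $F$, so the second term has mean at least $s(a-u)/m$. Hence $g(s)\ge s-\kappa m-\sqrt m$, and

$$\chi(s)\ge(1-\vartheta)(s-r)-\kappa m-\sqrt m\ge\kappa m-1-\sqrt m.\qquad\square$$

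## C. PROOF OF LEMMA 4.3

*Proof:* We use leave-one-out stability, in the sense of [22]. Fix an integer $h\ge2/\xi$ and put $\lambda=h^2q/n$. For sets $N_1,\dots,N_i\subseteq[m]$ define

$$\Psi_i(W)=\sum_{l\le i}w(W,N_l)-\lambda\dim W .$$

This function is supermodular:

$$\Psi_i(W+W')+\Psi_i(W\cap W')\ge\Psi_i(W)+\Psi_i(W').$$

It therefore has a largest maximizer $W_i$, which is a symmetric function of $N_1,\dots,N_i$. Supermodularity gives $\Psi_i(W_i+W_{i+1})\ge\Psi_i(W_{i+1})$. Since $w(\cdot,N_{i+1})$ is increasing, $W_i+W_{i+1}$ also maximizes $\Psi_{i+1}$, and so $W_i\subseteq W_{i+1}$.

Let $\mathcal W$ consist of all the subspaces $W_i$ that arise from at most $2h^2$ arbitrary sets. It has $2^{O(h^2m)}$ members.

Given $Z_1,\dots,Z_n$, draw $N_1,N_2,\dots$ independently and uniformly from this list. There is an index $i$ with $h^2\le i<h^2+h$ such that $\mathbb E(\dim W_{i+1}-\dim W_i)\le k/h$. Using independence and then symmetry,

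$$\frac1n\,\mathbb E\sum_jw(W_i,Z_j)=\mathbb E\,w(W_i,N_{i+1})\ge\mathbb E\,w(W_{i+1},N_{i+1})-\frac kh=\frac{\mathbb E\big[\Psi_{i+1}(W_{i+1})+\lambda\dim W_{i+1}\big]}{i+1}-\frac kh .$$

For any fixed $W$ we have $\Psi_{i+1}(W_{i+1})\ge\Psi_{i+1}(W)$, and also $\dim W_{i+1}\ge\dim W_i$. With $q'=n\lambda/(i+1)$, it follows that

$$\mathbb E\Big[\sum_jw(W_i,Z_j)-q'\dim W_i\Big]\ge\sum_jw(W,Z_j)-q'\dim W-\frac{nk}{h}.$$

Since $|q'-q|\le q/h$, we obtain $\mathbb E\,\Psi(W_i)\ge\Psi(W)-2n^2/h$. Some member of $\mathcal W$ does at least as well as this mean. □

## REFERENCES

1. Lazzaro D. A nonconvex approach to low-rank matrix completion using convex optimization. *Numerical Linear Algebra with Applications* **2016**; **23(5)**: 801–824.
2. Király FJ, Theran L, Tomioka R. The algebraic combinatorial approach for low-rank matrix completion. *Journal of Machine Learning Research* **2015**; **16**: 1391–1436.
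3. Brakensiek J, Dhar M, Gao J, Gopi S, Larson M. Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778, **2024**.
4. Rong Y, Wang Y, Xu Z. Almost everywhere injectivity conditions for the matrix recovery problem. *Applied and Computational Harmonic Analysis* **2021**; **50**: 386–400.
5. Candès EJ, Recht B. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics* **2009**; **9(6)**: 717–772.
6. Hariri E. Optimal matrix completion. arXiv:2611.40571, **2026**.
7. Yan H, Cao Y, Tong Y, Zhang Q, Lu C, Hu X, Zhou B. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, **2026**.
8. Singer A, Cucuringu M. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications* **2010**; **31(4)**: 1621–1641.
9. Garamvölgyi D, Jackson B, Jordán T, Villányi S. Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298, **2025**.
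10. Peled Y, Peleg N. On the rigidity of random graphs in high-dimensional spaces. arXiv:2412.13127, **2024**.
11. Krivelevich M, Lew A, Michaeli P. Combinatorial sufficient conditions for graph rigidity and applications to random graphs. arXiv:2602.23713, **2026**.
12. Pfister HD, Sprumont O, Zémor G. Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels. arXiv:2611.14087, **2026**.
13. Gortler SJ, Healy AD, Thurston DP. Characterizing generic global rigidity. *American Journal of Mathematics* **2010**; **132(4)**: 897–939.
14. Chiantini L, Ciliberto C. Weakly defective varieties. *Transactions of the American Mathematical Society* **2002**; **354(1)**: 151–178.
15. Rónyai L, Babai L, Ganapathy MK. On the number of zero-patterns of a sequence of polynomials. *Journal of the American Mathematical Society* **2001**; **14(3)**: 717–735.
16. Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* **1989**; **36(4)**: 929–965.
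17. Crawley-Boevey W. On homomorphisms from a fixed representation to a general representation of a quiver. *Transactions of the American Mathematical Society* **1996**; **348(5)**: 1909–1919.
18. Fulton W. *Intersection Theory*, 2nd edition. Springer, **1998**.
19.3Vogel W. *Lectures on Results on Bezout's Theorem*. Tata Institute of Fundamental Research and Springer, **1984**.
20. Bennett J, Carbery A, Christ M, Tao T. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis* **2008**; **17(5)**: 1343–1415.
21. Marchenko VA, Pastur LA. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik* **1967**; **1(4)**: 457–483.
22. Bousquet O, Elisseeff A. Stability and generalization. *Journal of Machine Learning Research* **2002**; **2**: 499–526.
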